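# MAXIMAL CORRELATION AND ρ-MIXING FOR ARMA MODELS WITH HEAVY TAILS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which causal, invertible ARMA$(p,q)$ processes with $p\ge1$ are ρ-mixing, when the innovations $\varepsilon_t$ are independent and identically distributed with a finite moment of some positive order. Call the autoregressive polynomial *seasonal* if it divides $1-\theta z^d$ for some $\theta$ and $d$. Almost no polynomial of degree two or more does. We show that if the polynomial is not seasonal, and $E\exp(|\varepsilon_t|^\beta)=\infty$ for every $\beta>0$, then the maximal correlation between past and future equals 1 at every lag. This covers Student, lognormal and non-normal stable innovations. For innovation densities with regular two-sided tails there is no other obstruction: all remaining models are exponentially ρ-mixing. Within this class they are exactly the models in which every square-integrable function of $p+q$ consecutive observations obeys the central limit theorem. We also compute the ρ-mixing coefficients exactly for symmetric non-normal stable innovations. For non-seasonal autoregressions with two-sided Weibull-type densities we find the critical tail exponent at each lag.

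**Keywords.** ARMA model, central limit theorem, heavy tail, maximal correlation, ρ-mixing, sparse representation, spectral gap, stable distribution.

**Short title.** ρ-mixing with heavy tails

## 1 Introduction

Hall, Peng and Yao (2002) study prediction for heavy-tailed time series, with stable ARMA processes as their leading example. Their theory for local least absolute deviations assumes strong mixing, which they note is available for such processes. Their theory for local least squares assumes instead that the ρ-mixing coefficients are summable, and no example is offered. This prompts a question: which ARMA processes with heavy tails are ρ-mixing?

One might expect a smooth innovation density to be enough, as it is for strong mixing. In fact almost none of the usual heavy-tailed models of autoregressive order two or more is ρ-mixing. For instance, let $Y_t=\frac12Y_{t-1}+\frac14Y_{t-2}+\varepsilon_t$, where $\varepsilon_t$ has a Student distribution with any number of degrees of freedom. However large $n$ is, there is an event observed by time 0, and another observed from time $n$ onwards, whose correlation is as close to 1 as we please.

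The reason is that a large innovation reveals its own age. After $n$ steps it has left a multiple of $(c_n,c_{n+1},\ldots)$ in the data, where the $c_j$ are the moving-average coefficients. The direction of this vector determines $n$, unless the autoregressive polynomial divides some $1-\theta z^d$. The same pattern can be imitated by two or more recent, smaller innovations. Whether the imitation or the original is the likelier explanation depends on the tails, and the balance turns between lognormal and Weibull tails.

Section 2 gives the exact coefficients for symmetric stable models. Section 3 shows that a non-seasonal model can be ρ-mixing only if its innovations have a stretched-exponential moment. That result needs only a fractional moment, with no density or regular variation. We then prove converses under regularity conditions on the density, and derive the consequences for the central limit theorem. Proofs are in the appendix.

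Strong mixing and ρ-mixing are equivalent for Gaussian processes (Kolmogorov and Rozanov, 1960), and geometric ergodicity implies ρ-mixing for reversible Markov chains (Roberts and Rosenthal, 1997). Pham and Tran (1985) established absolute regularity of linear processes. Beare (2010) and Yin (2019) gave sufficient conditions for ρ-mixing of copula-based chains and of Gaussian vector autoregressions, respectively. Bradley (1983) and Häggström (2005) constructed geometrically ergodic chains for which the central limit theorem fails under a second moment, and Kontoyiannis and Meyn (2012) deduced that such chains lack an $L_2$ spectral gap. Those chains were built for the purpose; we show that ordinary heavy-tailed autoregressions behave in the same way.

The closest work on heavy tails is that of Bryc, Dembo and Kagan (2005) and Chang and Chen (2024), who computed maximal correlations for pairs of stable variables. Their formulas settle the stable AR(1) model, which turns out to be exceptional. Sarkar (2025) showed that compactness of a Lévy-driven Ornstein–Uhlenbeck semigroup requires moments of all orders, but lack of compactness does not rule out ρ-mixing.

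Several of our tools are borrowed. The description of extremes of a linear process by a single innovation is due to Rootzén (1978) and Davis and Resnick (1985). Truncated exponential moments were used for arbitrary heavy tails by Foss and Korshunov (2007). The minimisation in (3.1) is familiar from sparse recovery (Gribonval and Nielsen, 2003). Efron–Stein arguments were applied to maximal correlation by Dembo, Kagan and Shepp (2001).

## 2 Definitions and parametric models

### 2.1 Maximal correlation

Let $R(U,V)$ be the supremum of $\mathrm{Corr}\{\varphi(U),\psi(V)\}$ over square-integrable, non-degenerate $\varphi(U)$ and $\psi(V)$. For a stationary series put
$$\rho(n)=R\big(\{Y_t,\,t\le0\},\ \{Y_t,\,t\ge n\}\big),\qquad n\ge1 .$$
This sequence is non-increasing, and the series is ρ-mixing if $\rho(n)\to0$. We use two known facts.

(a) If the pairs $(U_1,V_1),\ldots,(U_d,V_d)$ are independent, then $R\{(U_1,\ldots,U_d),(V_1,\ldots,V_d)\}=\max_iR(U_i,V_i)$ (Csáki and Fischer, 1963).

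(b) If $Z_1,Z_2$ are independent symmetric $\alpha$-stable variables with scales $\sigma_1,\sigma_2$, then $R(Z_1,Z_1+Z_2)^2=\sigma_1^\alpha/(\sigma_1^\alpha+\sigma_2^\alpha)$ (Bryc, Dembo and Kagan, 2005).

We write $|\cdot|$ for the maximum norm and $C$ for a generic positive constant.

### 2.2 ARMA(p, q) models

Throughout, $\{Y_t\}$ is the stationary solution of
$$Y_t-a_1Y_{t-1}-\ldots-a_pY_{t-p}=\varepsilon_t+b_1\varepsilon_{t-1}+\ldots+b_q\varepsilon_{t-q}.\tag{2.1}$$
The $\varepsilon_t$ are independent copies of a non-degenerate variable $\varepsilon$ with $E|\varepsilon|^\delta<\infty$ for some $\delta>0$. The polynomials $a(z)=1-\sum a_iz^i$ and $b(z)=1+\sum b_iz^i$ have exact degrees $p\ge1$ and $q\ge0$, no common zeros, and no zeros in $|z|\le1$.

Then $Y_t=\sum_{j\ge0}c_j\varepsilon_{t-j}$, where $\sum c_jz^j=b(z)/a(z)$ and $|c_j|\le Cr^j$ for some $r<1$. Moreover, $\{Y_t,t\le0\}$ and $\{\varepsilon_t,t\le0\}$ generate the same σ-field.

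We call $a$ *seasonal* if it divides $1-\theta z^d$ for some real $\theta$ and integer $d\ge1$; necessarily $0<|\theta|<1$. This always holds when $p=1$. For $p\ge2$ the seasonal polynomials lie on countably many curves in the parameter space, since their zeros are roots of unity multiplied by a common constant.

Put $m=p+q$, $k_0=q-p+1$, $c_j=0$ for $j<0$, and $v_k=(c_k,\ldots,c_{k+m-1})^T$. Then
$$X_t\equiv(Y_t,\ldots,Y_{t+m-1})^T=\sum_{k>-m}v_k\,\varepsilon_{t-k}.\tag{2.2}$$
Since $c_0=1$, the vectors $v_{1-m},\ldots,v_0$ form a basis of $\mathbb R^m$ with determinant $\pm1$. We call it the *initial basis*.

When $q=0$, the future $\{Y_t,t\ge n\}$ is generated by $X_n$ and $\{\varepsilon_t,t\ge n+p\}$. Those innovations are independent of $X_n$ and the past jointly. Hence
$$\rho(n)=R(U_n,X_n),\qquad U_n=\sum_{k\ge n}v_k\varepsilon_{n-k}\qquad(q=0).\tag{2.3}$$

### 2.3 Stable ARMA(p, q) models

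**Theorem 1.** Let $\varepsilon$ be symmetric $\alpha$-stable, with $0<\alpha<2$. If $a$ is not seasonal, then $\rho(n)=1$ for all $n$. If $a$ divides $1-\theta z^d$, with $d$ as small as possible, then
$$\rho(n)=|\theta|^{\alpha j/2},\qquad j=\max\left\{0,\ \left\lfloor\frac{n+p-q-1}{d}\right\rfloor\right\}.$$

Remark 1: *Examples.* Since $(1-\frac12z+\frac14z^2)(1+\frac12z)=1+\frac18z^3$, the model $Y_t=\frac12Y_{t-1}-\frac14Y_{t-2}+\varepsilon_t$ has $\rho(n)=8^{-(\alpha/2)\lfloor(n+1)/3\rfloor}$. Almost every small perturbation of its coefficients gives $\rho(n)\equiv1$.

## 3 General innovations

### 3.1 Failure of ρ-mixing

For $\beta>0$, define the cost of producing $y\in\mathbb R^m$ by
$$I_\beta(y)=\inf\Big\{\sum_{k>-m}|x_k|^\beta:\ \sum_{k>-m}x_kv_k=y\Big\}.\tag{3.1}$$
Clearly $I_\beta(v_n)\le1$. Equality means that an innovation of age $n$ has no cheaper imitation. Put
$$\beta_n=\sup\{\beta\in(0,1]:\ I_\beta(v_n)=1\},$$
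a number that depends only on $n$, $a$ and $b$.

**Theorem 2.** Suppose $a$ is not seasonal.

(i) For each $n\ge\max(k_0,1)$ we have $\beta_n>0$, and $\rho(n)=1$ unless $E\exp(\lambda|\varepsilon|^{\beta_n})<\infty$ for some $\lambda>0$.

(ii) If $E\exp(|\varepsilon|^\beta)=\infty$ for every $\beta>0$, then $\rho(n)=1$ for all $n\ge1$.

Remark 2: *Spectral gap.* When $q=0$, $\{X_t\}$ is a Markov chain, and $\rho(n)$ is the norm of its $(n+p-1)$-step transition operator on centred $L_2$ functions. In case (ii) the transition operator therefore has spectral radius 1 on that space.

### 3.2 Sufficient conditions

The converse statements use the following conditions.

(C1) $\varepsilon$ has a density $f$ of bounded variation on $\mathbb R$.

(C2) For some $C,\delta_1>0$, $f(x)\le C\{(1+|z|)/|x|\}^{1+\delta_1}f(z)$ whenever $|x|\ge C(1+|z|)$.

(C3) For some $C>0$, $f(x)\le f(z)^2$ whenever $|x|\ge C(1+|z|)$.

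(C4) $\varepsilon$ has a positive, continuous density $f$, and $-\log f(x)\sim|x|^\beta\ell(|x|)$ as $|x|\to\infty$, where $\beta\ge0$ and $\ell$ is slowly varying.

Remark 3: *Scope of the conditions.* Conditions (C1), (C2) and (C4) hold with $\beta=0$ for Student densities, for non-normal stable densities that are not totally skewed, and for $f(x)\propto\exp\{-\log^2(1+|x|)\}$. All four hold for $f(x)\propto\exp(-|x|^\beta)$, however small $\beta>0$ is.

**Theorem 3.** Assume (C1). Suppose either that (C3) holds, or that (C2) holds and $a$ is seasonal. Then $\rho(n)\to0$ exponentially fast.

For autoregressions the exponent in Theorem 2 is sharp at every lag.

**Theorem 4.** Suppose $q=0$, $a$ is not seasonal, and (C4) holds with $\beta>0$ and $\ell$ constant. Then for each $n\ge1$,
$$\rho(n)=1\ \text{ if }\beta<\beta_n,\qquad\rho(n)<1\ \text{ if }\beta>\beta_n .$$

Remark 4: *Delay before mixing.* Expanding $v_n$ in the initial basis gives $I_\beta(v_n)\le m(Cr^n)^\beta$. So for a non-seasonal model, $0<\beta_n=O(n^{-1})$. With $f(x)\propto\exp(-|x|^\beta)$, the coefficients thus stay equal to 1 for a finite time before they start to decay, and this time tends to infinity as $\beta\to0$. We do not settle the boundary case $\beta=\beta_n$.

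Remark 5: *One-sided innovations.* A stretched-exponential moment cannot replace (C3). Let $q=0$ and $p=2$, and let $a$ have distinct positive zeros. We show at the end of A.2 that $\rho(n)\equiv1$ whenever $\varepsilon\ge0$ and $Ee^{\lambda\varepsilon}=\infty$ for all $\lambda>0$. Thus this model is ρ-mixing for the density proportional to $\exp(-|x|^{1/2})$ on the line, but not for its restriction to $x>0$.

Remark 6: *The least-squares condition.* Condition (C7) of Hall, Peng and Yao (2002) asks that the joint series of covariates and responses have summable ρ-mixing coefficients. By Theorem 2 it fails whenever either series is a non-seasonal ARMA process whose innovations have regularly varying tails of negative index. By Theorem 3 it holds, under (C1) and (C2), for the one-lag model $Y_t=\theta Y_{t-d}+\varepsilon_t$ with covariate $Y_{t-d}$. These statements concern the hypothesis of their least-squares theorem, and do not contradict its conclusion.

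### 3.3 The central limit theorem

Let $L_2$ be the space of functions $g$ with $\|g\|^2=Eg(X_0)^2<\infty$, and put
$$S_N(g)=N^{-1/2}\sum_{t=1}^N\{g(X_t)-Eg(X_t)\}.$$

**Theorem 5.** Suppose $a$ is not seasonal, (C1) holds, and $E\exp(|\varepsilon|^\beta)=\infty$ for every $\beta>0$. Then for all $g$ outside a set of first category in $L_2$, the sequence $S_N(g)$ is not bounded in probability.

For regular densities, these theorems answer our question completely.

**Corollary.** Under (C1), (C2) and (C4), the following are equivalent:

(a) $a$ is seasonal or $\beta>0$;

(b) $\rho(n)\to0$ exponentially fast;

(c) $\rho(n)<1$ for some $n$;

(d) for every $g\in L_2$, $S_N(g)$ has a normal, possibly degenerate, limit distribution.

## Appendix: *Proofs of Theorems*

### A.1 *Proof of Theorem 1*

**Lemma 1.** Let $n\ge k_0$. Then $v_n\ne0$, and $v_k\notin\mathbb Rv_n$ for $-m<k<k_0$. For $d\ge1$, we have $v_{n+d}=\theta v_n$ if and only if $a$ divides $1-\theta z^d$. In particular, if $a$ is not seasonal, then $v_k\notin\mathbb Rv_n$ for all $k>-m$ with $k\ne n$.

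*Proof.* For every integer $j$ we have $c_j-\sum_ia_ic_{j-i}=b_j$, where $b_0=1$ and $b_j=0$ outside $[0,q]$. So the entries of $v_k$ satisfy the homogeneous recursion exactly when $b_j=0$ for the $q$ indices $j=k+p,\ldots,k+m-1$. This is true for $k\ge k_0$. It is false for $-m<k<k_0$, because the indices then include 0 or $q$. Hence such a $v_k$ is not in $\mathbb Rv_n$.

The recursion determines $\{c_j,j\ge n\}$ linearly from $v_n$. Thus $v_n=0$ would make $b/a$ a polynomial, which is impossible. Likewise $v_{n+d}=\theta v_n$ makes $e(z)=(1-\theta z^d)b(z)/a(z)$ a polynomial, so that $a$ divides $1-\theta z^d$. Conversely, in that case $e$ has degree $k_0+d-1$, and so $c_{j+d}=\theta c_j$ for $j\ge k_0$. ∎

The non-seasonal case of Theorem 1 is contained in Theorem 2, so let $a$ divide $1-\theta z^d$.

*Step 1: Upper bound.* The series $\{Y_t\}$ is obtained by applying the filter $e$ to the stationary solution of $Z_t=\theta Z_{t-d}+\varepsilon_t$. Thus $\{Y_t,t\ge n\}$ is a function of $\{Z_t,t\ge n-k_0-d+1\}$. The series $\{Z_t\}$ interleaves $d$ independent AR(1) series with coefficient $\theta$. Write $\rho_\theta$ for their mixing coefficients. Fact (a) of section 2.1 gives, for any innovation law,
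$$\rho(n)\le\rho_\theta(j)\qquad\text{if }j=\lfloor(n-k_0)/d\rfloor\ge1.\tag{A.1}$$
In the symmetric stable case, $\rho_\theta(j)=|\theta|^{\alpha j/2}$ by (2.3) and fact (b). For $j=0$ the upper bound is trivial.

*Step 2: Lower bound.* By monotonicity we may take $n\ge k_0$. By Lemma 1 and the minimality of $d$, the $v_k$ lie on finitely many lines through 0, and those on $\mathbb Rv_n$ are exactly $v_{n+id}=\theta^iv_n$ for $i\ge-j$. Therefore
$$X_n=v_n(\xi_1+\xi_2)+W,\qquad\xi_1=\sum_{i\ge0}\theta^i\varepsilon_{-id},\quad\xi_2=\sum_{-j\le i<0}\theta^i\varepsilon_{-id}.$$
Here $W$ is a finite sum of further independent stable variables, each multiplied by a fixed vector outside $\mathbb Rv_n$.

Choose an open symmetric cone $\Gamma$ containing $v_n$ whose closure contains none of those vectors. The probability that two of our finitely many stable variables exceed $u^{2/3}$ in modulus is $O(u^{-4\alpha/3})$. So the event $\{X_n\in\Gamma,\ |X_n|>u|v_n|\}$ differs from $\{|\xi_1|>u\}\cup\{|\xi_2|>u\}$ by an event of probability $o(u^{-\alpha})$. As $u\to\infty$, its squared correlation with the past event $\{|\xi_1|>u\}$ therefore tends to
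$$\sum_{i\ge0}|\theta|^{\alpha i}\Big/\sum_{i\ge-j}|\theta|^{\alpha i}=|\theta|^{\alpha j}.\qquad∎$$

### A.2 *Proof of Theorem 2*

We first record some properties of (3.1). We have $I_\beta(sy)=|s|^\beta I_\beta(y)$ and
$$C^{-1}|y|^\beta\le I_\beta(y)\le C|y|^\beta.$$
The lower bound follows from $|y|\le\sup|x_k|\sum|v_k|$, and the upper bound from the initial basis. The function $I_\beta^{1/\max(\beta,1)}$ is subadditive, so $I_\beta$ is continuous.

Representations can also be truncated. In a nearly optimal representation of $y$, each $|x_k|\le C|y|$, so the terms with $k\ge N$ sum to a vector of size at most $Cr^N|y|$. Re-expressing that vector in the initial basis gives the following.

(T) For each $\beta,\eta>0$ there is $N$ such that every $y$ has a representation supported on $k<N$ with cost at most $(1+\eta)I_\beta(y)$.

**Lemma 2.** Let $a$ be non-seasonal and $n\ge\max(k_0,1)$. Then $\beta_n>0$, and for $\beta\in(0,1]$ we have $I_\beta(v_n)=1$ if and only if $\beta\le\beta_n$.

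*Proof.* Let $\mathcal B=\{\beta\in(0,1]:I_\beta(v_n)<1\}$. A representation of cost below 1 has all $|x_k|<1$, so its cost decreases in $\beta$. Thus $\beta\in\mathcal B$ implies $[\beta,1]\subset\mathcal B$. By (T), $\mathcal B$ is relatively open. It remains to show that $\mathcal B\ne(0,1]$.

Let $\beta\in\mathcal B$, and let $x$ represent $v_n$ at cost below 1. Then the numbers $x_k/(1-x_n)$, $k\ne n$, also represent $v_n$, at cost below $(1-|x_n|^\beta)/|1-x_n|^\beta\le1$. So we may assume $x_n=0$. All entries of $x$ are at most 1 in modulus, and all but one are at most $2^{-1/\beta}$.

If $\mathcal B=(0,1]$, take a coordinatewise limit of such representations along a sequence $\beta\to0$. Since $\sum|v_k|<\infty$, the limit represents $v_n$. It has at most one non-zero entry, at an index other than $n$. This contradicts Lemma 1. ∎

The main step shows that a rare event for $\varepsilon_0$ can be recognised from $X_n$.

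**Lemma 3.** Let $a$ be non-seasonal, and let $\mathcal N$ be a finite set of integers $n\ge\max(k_0,1)$. Suppose that, for some $\beta>0$, $T=|\varepsilon_0|^\beta$ satisfies $Ee^{\lambda T}=\infty$ for all $\lambda>0$. Suppose there is a continuous subadditive function $J:\mathbb R^m\to[0,\infty)$ with
$$J(v_k\varepsilon_0)=w_kT\quad\text{almost surely,}$$
where $0\le w_k\le1$, $w_k\to0$ exponentially fast, and $w_n=1$ for $n\in\mathcal N$. Then for every $\eta>0$ there are Borel sets $\Lambda$ and $B_n$ such that $\pi=P(\varepsilon_0\in\Lambda)$ satisfies
$$0<\pi<\eta,\qquad\sum_{n\in\mathcal N}P\big(\{\varepsilon_0\in\Lambda\}\,\triangle\,\{X_n\in B_n\}\big)\le\eta\pi.\tag{A.2}$$

*Proof. Step 1: Choice of a test function.* Put $H(t)=P(T\ge t)$, and take $\gamma\in(0,1]$ with $ET^\gamma<\infty$. Since $T$ has no exponential moment, there are $1\le t_i\to\infty$ with $t_i^{-1}\log H(t_i)\to0$. The function $t^\gamma H(t)$ is upper semicontinuous and tends to 0, so it attains its maximum over $[t_i,\infty)$ at some $M=M_i$. Then $H(M)\ge M^{-\gamma}H(t_i)$, and hence
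$$M^{-1}\log H(M)\to0,\qquad H(sM)\le s^{-\gamma}H(M)\quad(s\ge1).\tag{A.3}$$

Fix $\zeta\in(0,1)$ and put $\Phi(t)=e^{\lambda\min(t,M)}-1$, with $\lambda=\lambda_i>0$ chosen so that $E\Phi(T)=\zeta$. Since $\Phi(M)H(M)\le\zeta$, (A.3) gives $\lambda\to0$. So $\Phi\to0$ uniformly on bounded sets as $i\to\infty$. Also
$$1+\Phi(s+t)\le\{1+\Phi(s)\}\{1+\Phi(t)\}.\tag{A.4}$$

Let $0<w\le1$. If $t\le Mw^{-1/2}$, then $\min(wt,M)\le w^{1/2}\min(t,M)$, so $\Phi(wt)\le w^{1/2}\Phi(t)$ by convexity of the exponential. Larger values of $T$ contribute at most $\Phi(M)H(Mw^{-1/2})\le w^{\gamma/2}\zeta$ to $E\Phi(wT)$. Hence
$$E\Phi(wT)\le2w^{\gamma/2}\zeta.\tag{A.5}$$

*Step 2: Approximation by a function of $X_n$.* In the rest of this proof $C$ depends on neither $\zeta$ nor $i$. Fix $n\in\mathcal N$, put $W=X_n-v_n\varepsilon_0$, and choose $K$ with $P(|W|>K)\le\zeta$. Let $D$ be the set of points within distance $K$ of the line $\mathbb Rv_n$. Define
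$$F=\Phi(T),\qquad G_n=\Phi\{J(X_n)\}\,\mathbf 1(X_n\in D),\qquad F_k=\Phi(w_k|\varepsilon_{n-k}|^\beta).$$
The $F_k$ are independent, and $F_n=F$. By (2.2), subadditivity and continuity of $J$, and (A.4),
$$G_n\le\mathbf 1(X_n\in D)\sum_kF_k+Q,\qquad Q=\prod_k(1+F_k)-1-\sum_kF_k .$$
By (A.5), $\sum EF_k\le C\zeta$. Independence then gives $EQ\le C\zeta^2$.

For $k\ne n$, Lemma 1 shows that $q_k(x)=P(X_n\in D\,|\,\varepsilon_{n-k}=x)\to0$ as $|x|\to\infty$. For any $x_0>0$,
$$E\{F_k\mathbf 1(X_n\in D)\}\le\Phi(x_0^\beta)+\zeta\sup_{|x|>x_0}q_k(x).$$
So the left side tends to 0 as $i\to\infty$. By (A.5) and dominated convergence, the same is true of its sum over $k\ne n$. Therefore
$$\limsup_{i\to\infty}EG_n\le\zeta+C\zeta^2.$$

On the event $|W|\le K$ we have $X_n\in D$ and $T\le J(X_n)+K'$, where $K'=\max_{|y|\le K}J(y)$. There $1+F\le e^{\lambda K'}(1+G_n)$, and so $F-G_n\le\lambda K'(1+F)$. Since $F$ and $W$ are independent,
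$$E(F-G_n)^+\le2\lambda K'+\zeta^2.$$
Now $E|F-G_n|=2E(F-G_n)^++EG_n-\zeta$. So for all large $i$,
$$\sum_{n\in\mathcal N}E|F-G_n|\le C\zeta^2.\tag{A.6}$$

*Step 3: Passage to events.* We have
$$E|F-G_n|=\int_0^\infty P(\{F>s\}\triangle\{G_n>s\})\,ds,\qquad\int_{\zeta/2}^\infty P(F>s)\,ds\ge\zeta/2 .$$
By (A.6) there is therefore $s\ge\zeta/2$ with $P(F>s)>0$ and
$$\sum_{n\in\mathcal N}P(\{F>s\}\triangle\{G_n>s\})\le3C\zeta\,P(F>s).$$
Also $P(F>s)\le P(F>\zeta/2)\to0$ as $i\to\infty$. Take $\zeta$ small and then $i$ large. The events $\{F>s\}$ and $\{G_n>s\}$ then give (A.2). ∎

To prove part (i), suppose $E\exp(\lambda|\varepsilon|^{\beta_n})=\infty$ for all $\lambda>0$. By Lemma 2, Lemma 3 applies with $\mathcal N=\{n\}$, $\beta=\beta_n$, $J=I_\beta$ and $w_k=I_\beta(v_k)$. For small $\eta$, the two events in (A.2) have covariance at least $\pi\{1-\eta-\eta(1+\eta)\}$. Their variances are at most $\pi$ and $(1+\eta)\pi$. The first event belongs to the past and the second to the future, so letting $\eta\to0$ gives $\rho(n)=1$.

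Under the hypothesis of (ii), $E\exp(\lambda|\varepsilon|^\beta)=\infty$ for all $\lambda,\beta>0$. So (ii) follows from (i) and the monotonicity of $\rho$. ∎

*Proof of the claim in Remark 5.* Write $a(z)=(1-e^{-s_1}z)(1-e^{-s_2}z)$ with $0<s_1<s_2$. Its zeros have different moduli, so it is not seasonal. The function
$$u(x)=(s_2e^{-s_1x}-s_1e^{-s_2x})/(s_2-s_1)$$
has global maximum $u(0)=1$. As sequences in $k\ge-1$, both $u(k-n)$ and $v_k$ satisfy the autoregressive recursion. Hence $u(k-n)=\phi(v_k)$ for some linear form $\phi$. Since $\varepsilon\ge0$, Lemma 3 applies with $\mathcal N=\{n\}$, $\beta=1$, $J=\max(\phi,0)$ and $w_k=\max\{u(k-n),0\}$. ∎

### A.3 *Proof of Theorem 3*

**Lemma 4.** Assume (C1), and either (C3), or (C2) and $p=1$. Let $W=(\varepsilon_1,\ldots,\varepsilon_p)^T$. There is $\tau>0$ such that $R(\varepsilon_0,W+u\varepsilon_0)\le C|u|^\tau$ for all $u\in\mathbb R^p$.

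*Proof.* We may assume that $t=|u|$ is small and positive. Put $s=t^\gamma$, with $\gamma\in(0,\frac12)$ to be chosen small. Let $g$ and $h$ be the densities of $W$ and $Z=W+u\varepsilon_0$. Take $\varphi=\varphi(\varepsilon_0)$ and $\psi=\psi(Z)$ with mean 0 and variance 1. We split $E(\varphi\psi)$ over the events
$$A_0=\{t|\varepsilon_0|\le s\},\qquad A_1=A_0^c\cap\{|W|>1/s\},\qquad A_2=A_0^c\cap\{|W|\le1/s\},$$
and bound each part by a constant times a positive power of $t$.

Condition (C1) implies that $f$ is bounded and that $\int|f(y+x)-f(y)|\,dy\le C|x|$. So for $t|x|\le s$,
$$\int|g(y-ux)-h(y)|\,dy\le Cs+2P(A_0^c)\le C\{s+(t/s)^\delta\}\equiv\omega.$$
Since $\int\psi h=0$,
$$E(\varphi\psi\mathbf 1_{A_0})=\iint_{t|x|\le s}\varphi(x)\psi(y)\{g(y-ux)-h(y)\}f(x)\,dx\,dy .$$
Apply the Cauchy–Schwarz inequality with weight $|g(y-ux)-h(y)|f(x)$, whose integral over $x$ is at most $2h(y)$. This bounds the last expression in modulus by $(2\omega)^{1/2}$.

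The same inequality gives
$$|E(\varphi\psi\mathbf 1_{A_1})|^2\le P(|W|>1/s)\le Cs^\delta,\qquad|E(\varphi\psi\mathbf 1_{A_2})|^2\le\operatorname{ess\,sup}P(A_2\,|\,Z).$$

It remains to bound $P(A_2\,|\,Z=y)$. Put $\mu=\inf\{f(z):|z|\le|y|+1\}$, so that $h(y)\ge P(A_0)\mu^p\ge\frac12\mu^p$. On $A_2$,
$$|Z|+2\le t|\varepsilon_0|+3/s\le4t|\varepsilon_0|/s^2.$$
Hence, with $L=\frac14t^{2\gamma-1}$,
$$h(y)\,P(A_2\,|\,Z=y)\le\int_{|x|\ge L(|y|+2)}g(y-ux)f(x)\,dx.\tag{A.7}$$

Suppose (C2) holds and $p=1$. In (A.7) we then have $f(x)\le CL^{-1-\delta_1}\mu$ and $\int g(y-ux)\,dx=1/t$. So
$$P(A_2\,|\,Z=y)\le Ct^{\delta_1-2\gamma(1+\delta_1)},$$
and the exponent is positive for small $\gamma$.

Suppose instead that (C3) holds, and put $\kappa=\delta/(2+\delta)$. Iterating (C3) gives $f(x)\le f(z)^{2^i}$ for $|x|\ge C_i(1+|z|)$. Choose $i$ with $\kappa2^i\ge p$. Since $f$ is bounded, $f(x)^\kappa\le C\mu^p$ in (A.7). By Hölder's inequality,
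$$\int_{|x|\ge L}f^{1-\kappa}\le(E|\varepsilon|^\delta)^{1-\kappa}\Big(\int_{|x|\ge L}x^{-2}dx\Big)^\kappa\le CL^{-\kappa}.$$
As $g$ is bounded, $P(A_2\,|\,Z=y)\le CL^{-\kappa}$. ∎

First take $q=0$, under either hypothesis of Lemma 4. Let $\psi=\psi(X_n)$ have unit variance, and put $\Psi=E(\psi\,|\,\varepsilon_t,t\le0)$. For $k\ge n$, let $\mathcal H_k$ be generated by all innovations except $\varepsilon_{n-k}$ and $\varepsilon_n,\ldots,\varepsilon_{n+p-1}$. Put
$$\Delta_k=E(\psi\,|\,\mathcal H_k,\varepsilon_{n-k})-E(\psi\,|\,\mathcal H_k).$$

Given $\mathcal H_k$, $X_n$ is an affine function of $(\varepsilon_n,\ldots,\varepsilon_{n+p-1})^T+u_k\varepsilon_{n-k}$, where $u_k$ lists the coordinates of $v_k$ in the initial basis. Since $|u_k|\le Cr^k$, Lemma 4 gives $E\Delta_k^2\le Cr^{2\tau k}$. Moreover,
$$\Psi-E(\Psi\,|\,\varepsilon_t,t\ne n-k)=E(\Delta_k\,|\,\varepsilon_t,t\le0).$$
The Efron–Stein inequality (Steele, 1986) bounds $\mathrm{Var}\,\Psi$ by the sum over $k$ of the second moments of the left side. It extends to countably many variables by martingale convergence. Hence $\mathrm{Var}\,\Psi\le Cr^{2\tau n}$, and $\rho(n)\le Cr^{\tau n}$ by (2.3).

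For general $q$, $\{Y_t\}$ is a moving average of order $q$ of the autoregression with polynomial $a$. So for $n>q$, $\rho(n)$ is at most the coefficient of that autoregression at lag $n-q$. This settles the case (C3). The seasonal case follows from (A.1) and the result for $p=1$, $q=0$. ∎

### A.4 *Proof of Theorem 4*

The case $\beta<\beta_n$ follows from Theorem 2. Let $\beta>\beta_n$, and rescale so that $\ell=1$. Write $X_n=U+W$, where $U=U_n$ is as in (2.3), and let $g$ and $h$ be the densities of $W$ and $X_n$. Both are positive. We shall prove that
$$E\int\frac{g(w)^2}{h(U+w)}\,dw<\infty.\tag{A.8}$$

This suffices. By (A.8) the conditional expectation operator between $X_n$ and $U$ is Hilbert–Schmidt, so the maximal correlation is attained (Rényi, 1959). If it were 1, we would have $\varphi(U)=\psi(X_n)$ almost surely for non-constant $\varphi,\psi$. That is impossible, because the joint law is equivalent to the product of its marginals.

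*Step 1: An inequality between costs.* Put $I=I_\beta$. Define $I^+$ and $I^-$ as in (3.1), but using only $k\ge n$ and only $k<n$, respectively. Since $q=0$, we have $v_{k+1}=Av_k$ for all $k>-p$, where $A$ is the invertible companion matrix. So both families span $\mathbb R^p$. Like $I$, the functions $I^\pm$ are therefore continuous, homogeneous and comparable to $|y|^\beta$.

We claim that $I(u)<I^+(u)$ for $u\ne0$. If $\beta\le1$, applying powers of $A$ to representations of $v_n$ gives $I(v_k)\le I(v_n)$ for $k\ge n$. Subadditivity then gives $I(u)\le I(v_n)I^+(u)$, and $I(v_n)<1$ by Lemma 2. If $\beta>1$, then for small $s>0$,
$$I(u)\le s^\beta I^-(u)+(1-s)^\beta I^+(u)<I^+(u).$$

Also $I(u+w)\le I^+(u)+I^-(w)$. So $I(u+w)<I^+(u)+2I^-(w)$ whenever $(u,w)\ne0$. By compactness and homogeneity there is $\vartheta<1$ with
$$I(u+w)\le\vartheta\{I^+(u)+2I^-(w)\}\quad\text{for all }u,w.\tag{A.9}$$

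*Step 2: Three bounds.* We show that for each $\eta\in(0,1)$,
$$g(w)\le Ce^{-(1-\eta)I^-(w)},\qquad Ee^{(1-\eta)I^+(U)}<\infty,\qquad h(y)\ge C^{-1}e^{-(1+\eta)I(y)}.\tag{A.10}$$

The density $g(w)$ is the integral of $\prod_{k<n}f(x_k)$ over $x_1,\ldots,x_{n-1}$, the other coordinates being determined by $\sum_{k<n}x_kv_k=w$. On this set $\sum|x_k|^\beta\ge I^-(w)$. Since $f(x)\le C\exp\{-(1-\eta/2)|x|^\beta\}$, the first bound follows.

Next, $I^+(y+z)\le(1+\eta)I^+(y)+C|z|^\beta$. So for any $N>n$, with $C$ independent of $N$,
$$I^+(U)\le(1+\eta)\sum_{n\le k<N}|\varepsilon_{n-k}|^\beta+C\sum_{k\ge N}r^{k\min(\beta,1)}|\varepsilon_{n-k}|^\beta .$$
Multiply by $1-\eta$ and take $N$ large. The coefficients are then summable and at most $1-\eta^2$. For $0\le s\le1-\eta^2$ we have $E\exp(s|\varepsilon|^\beta)\le1+Cs$, so independence gives the second bound.

Finally, $h(y)=E\prod_{k\le0}f(z_k)$, where the $z_k$ are the coordinates of $y-\sum_{k\ge1}v_k\varepsilon_{n-k}$ in the initial basis. By (T), $y$ has a representation $x$ supported on $k<N$ with cost at most $(1+\eta/2)I(y)$, where $N$ does not depend on $y$. Restrict the expectation to the event
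$$|\varepsilon_{n-k}-x_k|\le1\quad(1\le k<N),\qquad\Big|\sum_{k\ge N}v_k\varepsilon_{n-k}\Big|\le K,$$
with $K$ chosen so that the last condition has probability at least $\frac12$. On this event $|z_k-x_k|\le C$ for $k\le0$. Hence
$$h(y)\ge\tfrac12\prod_{k<N}\ \inf_{|z-x_k|\le C}f(z)\ge C^{-1}\exp\Big\{-(1+\eta/4)\sum_{k<N}|x_k|^\beta\Big\},$$
which gives the third bound.

Now choose $\eta$ with $(1+\eta)\vartheta<1-\eta$. By (A.9) and (A.10), the integrand in (A.8) is at most $C\exp\{(1-\eta)I^+(U)-cI^-(w)\}$ for some $c>0$. This proves (A.8). ∎

### A.5 *Proofs of Theorem 5 and the Corollary*

Under (C1) and the assumptions of section 2.2, $\{Y_t\}$ is strong mixing at an exponential rate (Pham and Tran, 1985). For bounded $g$ it follows (Ibragimov, 1962) that $S_N(g)$ is asymptotically normal with variance
$$\sigma^2(g)=\sum_j\mathrm{Cov}\{g(X_0),g(X_j)\}.$$

For integers $K\ge1$, the sets
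$$\mathcal G_K=\{g:\ P(|S_N(g)|>K)\le\tfrac14\text{ for all }N\}$$
are closed in $L_2$. Their union contains every $g$ for which $S_N(g)$ is bounded in probability, so it suffices to show that none of them contains a ball. If one did, then by linearity $P(|S_N(g)|>2K)\le\frac12$ for all $N$ and all $g$ in a ball about 0. This would give
$$\sigma^2(g)\le C\|g\|^2\quad\text{for all bounded }g.\tag{A.11}$$

Let $\mathcal N$ consist of $L$ consecutive integers, all at least $\max(k_0,1)$. Apply Lemma 3 with $\beta=\min_{n\in\mathcal N}\beta_n$ and $J=I_\beta$, and let $g$ be the indicator of $\bigcup B_n$. By (A.2), except with probability $\eta\pi$, $g(X_t)$ is the indicator that $\varepsilon_{t-n}\in\Lambda$ for some $n\in\mathcal N$. Thus $\|g\|^2=Eg(X_0)\le(L+\eta)\pi$, and for $|j|<L$,
$$E\{g(X_0)g(X_j)\}\ge1-(1-\pi)^{L-|j|}-2\eta\pi .$$

Let $\eta\to0$ with $L$ fixed. The covariances with $|j|<L$ then sum to at least $\{L^2-o(1)\}\pi$. Every other covariance is at least $-\min\{(L+\eta)^2\pi^2,\ Ce^{-|j|/C}\}$, and these bounds sum to $O\{\pi^2\log(1/\pi)\}=o(\pi)$ in modulus. Hence $\sigma^2(g)/\|g\|^2\ge L-o(1)$. Since $L$ is arbitrary, (A.11) is false. This proves Theorem 5. ∎

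For the Corollary, suppose first that (a) holds. If $\beta>0$, Potter's bounds for regularly varying functions give $-\log f(x)\ge-2\log f(z)$ when $|z|$ is large and $|x|\ge C|z|$. For bounded $z$ the same inequality holds for large $|x|$, because $f$ is positive, continuous and tends to 0. So (C3) holds. In either case of (a), Theorem 3 gives (b).

Clearly (b) implies (c). It also implies (d), since a stationary, square-integrable sequence with summable ρ-mixing coefficients obeys the central limit theorem (Ibragimov, 1975).

If (a) fails, then $a$ is not seasonal and $-\log f(x)=o(|x|^\gamma)$ for every $\gamma>0$. So $E\exp(|\varepsilon|^\gamma)=\infty$ for every $\gamma>0$. Theorems 2 and 5 show that (c) and (d) both fail. ∎
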